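# Exact Online Identification of Linear Systems under Arbitrary Bounded Perturbations at Almost Every Multisine Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online estimators driven by sums of sinusoids are known to be exact when the perturbation is suitably independent of the input. This study removes that assumption for single-input single-output systems of known order $n$ without pole-zero cancellations, and determines the price. The input consists of $n$ harmonics of a frequency $\omega$ with a slowly varying amplitude $\rho$. The perturbation is any bounded signal that does not depend on $\omega$. The parameters may jump, and are to be recovered with error $o(\delta_k)$ after each jump-free window of length $T_k\to\infty$ and energy $E_k=\int\rho^2$. For stable systems in open loop, and windows no longer than a constant multiple of the elapsed time, this is possible for almost every $\omega$ if and only if $\sum_k1/(\delta_k^2E_k)<\infty$. It is possible outside a set of zero $d$-dimensional Hausdorff measure, $0<d\le1$, if and only if $\sum_kT_k^{1-d}/(\delta_k^2E_k)<\infty$. One instrumental variables law gives sufficiency, while necessity holds for all estimators. Constant parameters can be identified at almost every $\omega$ if and only if $\rho\notin L_2$. The same law gives an indirect adaptive controller for constant, possibly unstable and nonminimum-phase plants. For almost every $\omega$, its loop asymptotically reproduces the loop designed with the true parameters.

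## I. Introduction

An indirect adaptive controller replaces the unknown parameters of an ideal control law by online estimates. Under a bounded perturbation, the classical robust laws keep the estimation error bounded but do not drive it to zero [2]. The ideal loop is therefore not recovered.

Glushchenko and Lastochkin [1] obtained exact asymptotic estimates by combining Dynamic Regressor Extension and Mixing (DREM) [3] with Instrumental Variables (IV) [4] and averaging. Their model case is a multisine input that shares no frequency with a multisine perturbation. Two main problems remain.

**MP1.** Convergence rests on a hypothesis about an unmeasured signal. In [1], the integral of the instrument times the perturbation must stay bounded. The later laws [5], [6] need no instrument, but require part of the regressor to be independent of the perturbation. Finite-frequency identification [7] restricts the perturbation at the test frequencies.

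**MP2.** The limits of the approach are unknown. The paper [1] asks which inputs and perturbations meet its relaxed convergence conditions. It leaves faster convergence, alertness to parameter changes, and indirect adaptive control for further research.

Arbitrary bounded perturbations can be handled if the input contains a fresh random variable at every step. This was shown for adaptive control by Granichin and Fomin [8] and for regression by Goldenshluger and Polyak [9]; see [10], [11] for finite-time results. Vanishing random excitation is treated in [12] for stochastic noise and in [13] for unperturbed systems. Arguments based on independent input samples do not apply to the output of a fixed oscillator.

This study solves MP1 and MP2 for harmonic multisines with a slowly varying amplitude. The plant has known order and coprime polynomials. The perturbation is bounded and does not depend on the base frequency $\omega$. The results are as follows.

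- **P1)** For stable plants, if one explicit series converges, an IV based DREM law is exact and recovers from parameter jumps for all $\omega$ outside a null set. With constant amplitude and doubling windows, this set has Hausdorff dimension zero.
- **P2)** If the series diverges, and the windows grow at most proportionally to time, no estimator has this property in the same open-loop experiment, however small the perturbation bound is. This gives the exact trade-off between excitation, accuracy and alertness.
- **P3)** For constant stable plants in open loop, infinite input energy is necessary and sufficient for identification at almost every $\omega$.
- **P4)** For constant plants, a vanishing multisine of infinite energy makes an indirect adaptive loop converge to the ideal one for almost every $\omega$. Neither a stabilizing controller nor a bound on the perturbation has to be known.

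Three mechanisms are used. First, a bounded signal correlates with few frequencies. This is a classical fact about Fourier–Bohr means [14], [15], and we quantify it by Gallagher's large sieve argument [16]. Second, instruments at unexcited harmonics control the boundary terms of a window, even in an unstable loop. This builds on the structure of transient terms in frequency-domain identification [17]. Third, we construct a bounded random signal that hides a change of gain at a whole lattice of frequencies at once. This construction is the main new step of the converse. It is combined with a translation estimate for product measures, as in Shepp [18], and with the mass transference principle [19].

Section II states the problem, and Section III shows why it must be stated in this way. Section IV contains the results and Section V gives examples. The propositions are proved in the Appendix.

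**Notation and Definitions.** The imaginary unit is $j$, the coordinate vectors are $e_i$, and $\sigma_{\min}$ is the least singular value. The letters $c,C$ denote positive constants independent of the window index $k$, and $\asymp$ means equality up to such constants. The $d$-dimensional Hausdorff measure is $\mathcal H^d$, so $\mathcal H^1$ is Lebesgue measure. All signals are Borel measurable.

**Definition 1.** A family $\mathcal F$ of complex functions on $J\subset\mathbb R$ is *$K$-maskable* if there is a countable system of functions $\psi_i$ such that $\sum_i|\psi_i(t)|\le1$ on $J$, and every $h\in\mathcal F$ can be written on $J$ as
$$h=\sum_ic_i\psi_i,\qquad\sum_i|c_i|^2\le K^2 .$$
The system is the same for the whole family.

## II. Problem Statement

Consider the system
$$\dot x=A_0x-ay+b(u+f),\qquad y=e_1^\top x,\qquad t\ge0.\tag{1}$$
Here $A_0$ is the $n\times n$ upper shift matrix, $\theta=(a^\top,b^\top)^\top\in\mathbb R^{2n}$ is unknown, and $f$ is a bounded perturbation with an unknown bound. Put $\lambda(s)=(s^{n-1},\dots,s,1)^\top$. For constant $\theta$ the transfer function is $Z/R$, where $R=s^n+a^\top\lambda(s)$ and $Z=b^\top\lambda(s)$.

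Except in Section IV-E, the input is $u=v$, where
$$v(t)=\rho(t)\sum_{l=1}^n\cos l\omega t,\qquad\omega\in\Omega:=[1,2].\tag{2}$$

**Assumption 1.** $\rho\in C^1$, $0<\rho\le1$, and $|\dot\rho(t)|\le C_\rho\,\rho(t)/(1+t)$.

**Assumption 2.** $\theta(t)$ is piecewise constant and takes values in a compact set on which $R$ and $Z$ are coprime. The unforced system (1) is uniformly exponentially stable.

Assumption 1 holds throughout. Assumption 2 covers every constant stable coprime plant, and is dropped in Section IV-E.

Fix a Hurwitz polynomial $\Lambda=s^n+a_\Lambda^\top\lambda(s)$. As in [1], [2], filters with zero initial states produce
$$z=\frac{s^n}{\Lambda}y,\qquad\varphi=\Big[-\frac{\lambda^\top}{\Lambda}y\quad\ \frac{\lambda^\top}{\Lambda}u\Big]^\top .$$
Let $A_\Lambda=A_0-a_\Lambda e_1^\top$, so that $e_1^\top(sI-A_\Lambda)^{-1}=\lambda^\top/\Lambda$. Let $\dot H_y=A_\Lambda H_y+yI$ and $\dot H_u=A_\Lambda H_u+uI$ start from zero, and put $\xi=x-H_y(a_\Lambda-a)-H_ub$. Substitution shows that between the jumps of $\theta$
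$$z=\varphi^\top\theta+w,\qquad w=e_1^\top\xi,\qquad\dot\xi=A_\Lambda\xi+bf.\tag{3}$$
The signal $\xi$ is bounded under Assumption 2 with $u=v$. For constant $\theta$ it is bounded for every input, stable plant or not.

Choose times $0<t_1<t_2<\dots$ and accuracies $\delta_k\in(0,1]$. Put
$$I_k=[t_k,t_{k+1}),\qquad T_k=t_{k+1}-t_k,\qquad E_k=\int_{I_k}\rho^2dt,$$
and assume $1\le T_k\to\infty$. An *estimator* is any rule whose value $\hat\theta(t)$ is a Borel function of $\omega$ and of $y$ on $[0,t]$. It may have unlimited memory.

**Goal:** to ensure that
$$\hat\theta(t_{k+1})-\theta(t_k)=o(\delta_k)\tag{4}$$
as $k\to\infty$ along the windows $I_k$ on which $\theta$ is constant.

Thus $T_k$ measures alertness, because the estimate must recover one full window after a jump. For a given estimator, plant and perturbation, the frequencies at which the goal fails form the *exceptional set*. Its size will be governed by
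$$S(d):=\sum_k\frac{T_k^{1-d}}{\delta_k^2E_k},\qquad0<d\le1.\tag{5}$$

## III. The Limits of the Independence Condition

Two observations explain the formulation.

**C1)** No single frequency works for all bounded perturbations. From a zero state, the plant $Z/R$ with $f=v$ and the plant $2Z/R$ with $f=0$ give the same data. The exceptional set must therefore be allowed to depend on $f$.

**C2)** Independence in the sense of [1] can fail at almost every frequency. Let $f$ take independent equiprobable values $\pm1$ on unit intervals. For fixed $\omega\in\Omega$, the integrals $\int_0^mf\cos\omega t\,dt$ are sums of independent symmetric bounded terms with divergent total variance. They are almost surely unbounded. By Fubini's theorem, some realization of $f$ makes them unbounded for almost every $\omega$.

So the best one can ask for is a small exceptional set for each $f$, and this does not follow from the convergence conditions of [1].

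## IV. Main Result

Subsection A constructs the instrument. Subsection B gives the estimation law and a sufficient condition, and Subsection C proves its necessity. Subsections D and E treat constant parameters and adaptive control.

### A. Generation of the instrumental variable

Let $\tau=2\pi/\omega$. On each period $[i\tau,(i+1)\tau)$ that lies inside a window, put $\bar\rho(t)=\rho(i\tau)$. Elsewhere put $\bar\rho=0$. The instrument is
$$\zeta(t)=\bar\rho(t)\,\big[\cos\omega t,\ \sin\omega t,\ \dots,\ \cos2n\omega t,\ \sin2n\omega t\big]^\top\in\mathbb R^{4n}.$$
Only its first $n$ harmonics occur in the input. Integrators that are reset at the times $t_k$ produce
$$Y_k=\int_{I_k}\zeta z\,dt,\qquad\Phi_k=\int_{I_k}\zeta\varphi^\top dt .$$
For a signal $h$ and $1\le l\le2n$, write $\langle h\rangle_l=\int_{I_k}\bar\rho\,h\,e^{-jl\omega t}dt$, with $k$ suppressed.

**Proposition 1.** *Let $S(d)<\infty$. For each bounded $h$ there is a set $\mathcal N_h\subset\Omega$ with $\mathcal H^d(\mathcal N_h)=0$ such that*
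$$\langle h\rangle_l=o(\delta_kE_k)\qquad\text{for all }\omega\notin\mathcal N_h,\ 1\le l\le2n .$$
*If $\omega\notin\mathcal N_f$ and $\xi,\theta$ are bounded, then also $\langle w\rangle_l=o(\delta_kE_k)$ along the jump-free windows.*

**Proposition 2.** *Let $\Theta$ be a compact set of coprime plants. Suppose that $E_k\ge1$, that $\theta\in\Theta$ is constant on $I_k$, and that $u=G^\top\varphi+r+v$ on $I_k$ with a constant vector $G$ and a bounded signal $r$. Then*
$$\sigma_{\min}(\Phi_k)\ge\frac{cE_k}{1+\|G\|}-C\Big(\sqrt{E_k}+\max_l|\langle w\rangle_l|+\max_l|\langle r\rangle_l|\Big),\tag{6}$$
*where $c,C$ depend only on $\Theta$, $\Lambda$ and $C_\rho$.*

Both proofs are in the Appendix. Proposition 2 requires no stability and no bound on $\varphi$.

### B. IV based DREM and a sufficient condition

On a jump-free window, $Y_k=\Phi_k\theta+W_k$ with $W_k=\int_{I_k}\zeta w\,dt$. The mixing step [3] gives
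$$\Delta_k=\det\{\Phi_k^\top\Phi_k\},\qquad\mathcal Y_k=\operatorname{adj}\{\Phi_k^\top\Phi_k\}\Phi_k^\top Y_k .$$
Choose positive thresholds $\varepsilon_k\to0$ and any initial estimate. The estimate is held constant between the updates
$$\hat\theta(t_{k+1})=\begin{cases}\mathcal Y_k/\Delta_k,&\sigma_{\min}(\Phi_k)>\varepsilon_kE_k,\\ \hat\theta(t_k),&\text{otherwise.}\end{cases}\tag{7}$$
In the first case the window is called *accepted*. An accepted jump-free window satisfies
$$\|\hat\theta(t_{k+1})-\theta(t_k)\|\le\|W_k\|/\sigma_{\min}(\Phi_k).\tag{8}$$

**Theorem 1.** *Let $u=v$, let $S(d)<\infty$ for some $d\in(0,1]$, and let $f$ be bounded. For every $\omega$ outside the $\mathcal H^d$-null set $\mathcal N_f$, the law (7) achieves (4) for all plants satisfying Assumption 2 and all initial states.*

*Proof.* Since $S(d)<\infty$ and $T_k\ge1$, we have $E_k\to\infty$. Up to sign, the entries of $W_k$ are the real and imaginary parts of the numbers $\langle w\rangle_l$. Proposition 1 therefore gives $W_k=o(\delta_kE_k)$ along the jump-free windows.

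Proposition 2 with $G=0$ and $r=0$ gives $\sigma_{\min}(\Phi_k)\ge cE_k/2$ for all late jump-free windows. These windows are accepted, and (8) gives (4). ∎

**Remark 1.** The law does not use $d$, $\delta_k$ or a bound on $f$. If $\omega$ is drawn once, uniformly from $\Omega$, it succeeds with probability one. If $f=0$ and $\theta$ is constant, then $w$ decays exponentially, and the error in (8) is $O(e^{-ct_k})$.

### C. Necessity of the condition

The lower bounds use the following *test plant*. Fix a Hurwitz polynomial $R$, and let
$$x(0)=0,\qquad b(t)=g(t)e_n,\qquad f=\tilde f/g,$$
where the gain $g$ is piecewise constant with values in $[1,3]$. Assumption 2 holds and $|f|\le|\tilde f|$. The output is determined by the signal $gv+\tilde f$. We write $\hat g$ for the last component of $\hat\theta$.

The next proposition provides maskable families.

**Proposition 3.** *There is an absolute constant $C_0$ such that the following hold.*

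- **(a)** *Products of a member of a $K$-maskable family and a member of a $K'$-maskable family form a $KK'$-maskable family. A single function of modulus at most one is $1$-maskable.*
- **(b)** *If $\mathcal F_1,\dots,\mathcal F_n$ are $K$-maskable, then the functions $\operatorname{Re}\sum_lh_l$ with $h_l\in\mathcal F_l$ are $2n^{3/2}K$-maskable, with a real system and real coefficients.*
- **(c)** *A family that is $K_m$-maskable on each of finitely many disjoint sets $J_m$ is $(\sum_mK_m^2)^{1/2}$-maskable on their union, by the union of the systems.*
- **(d)** *On a half-open interval of length $L$, the functions with $|h|\le U$ and Lipschitz constant at most $U/L$ are $C_0U$-maskable.*
- **(e)** *For $U\ge1$ and an integer $N\ge1$, the $P$-periodic functions with $|h|\le1$ and Lipschitz constant at most $UN/P$ are $C_0U\sqrt N$-maskable on $\mathbb R$.*

Call a random variable *standard* if it has density $\cos^2(\pi x/2)$ on $[-1,1]$. A series $\sum_iX_i\psi_i$ with standard coefficients is bounded by one. The next proposition shows that it hides the amplitude of each member of the family.

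**Proposition 4.** *Let $\kappa,X_1,X_2,\dots$ be independent and standard, and let $(c_i)$ be real with $\sum_ic_i^2\le K^2$. Let $\hat\kappa$ be a Borel function of $(X_i+\kappa c_i)_i$ and of variables independent of $(\kappa,X_1,X_2,\dots)$. Then for all $\eta>0$*
$$\mathbb P(|\hat\kappa-\kappa|<\eta)\le\pi\eta\sqrt{1+K^2}.$$

Both proofs are in the Appendix. We also need a special case of the mass transference principle.

**Lemma 1** (Beresnevich and Velani [19, Theorem 2]). *Let $0<d\le1$, $x_i\in\mathbb R$ and $r_i\to0$. Suppose that Lebesgue-almost every real number lies in infinitely many of the intervals $[x_i-r_i^d,x_i+r_i^d]$. Then the set of points that lie in infinitely many of the intervals $[x_i-r_i,x_i+r_i]$ meets every nondegenerate interval $J$ in a set of $\mathcal H^d$-measure $\mathcal H^d(J)$.*

**Theorem 2.** *Let $u=v$, $T_k=O(t_k)$, and $S(d)=\infty$ for some $d\in(0,1]$. For every estimator and every $\sigma>0$, there are a plant satisfying Assumption 2, constant on each window, and a perturbation with $|f|\le\sigma$, whose exceptional set has positive $\mathcal H^d$-measure. For $d=1$ they can be chosen so that almost every $\omega\in\Omega$ is exceptional.*

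*Proof.* **Step 1: choice of the masked frequencies.** Put $\rho_k=\rho(t_k)$. Assumption 1 and $T_k=O(t_k)$ give $\rho\asymp\rho_k$ and $|\dot\rho|\le C\rho_k/T_k$ on $I_k$. Since $\delta_k\rho_k\le1$,
$$P_k:=\lceil(\delta_k\rho_k)^{-2}\rceil\asymp\frac{T_k}{\delta_k^2E_k},\qquad\text{so}\qquad\sum_kP_kT_k^{-d}=\infty .$$

Consider the lattices $\Gamma_k=\nu_k+(2\pi/P_k)\mathbb Z$, with offsets $\nu_k$ drawn independently and uniformly from $[0,2\pi/P_k)$. A fixed real number lies within $T_k^{-d}$ of $\Gamma_k$ with probability $\min\{1,P_kT_k^{-d}/\pi\}$. These probabilities have a divergent sum. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the offsets so that almost every real number lies within $T_k^{-d}$ of $\Gamma_k$ for infinitely many $k$.

Define
$$\Omega_k=\{\omega\in\Omega:\operatorname{dist}(\omega,\Gamma_k)\le1/T_k\},\qquad\Omega_\infty=\limsup_k\Omega_k .$$
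Apply Lemma 1 to the centres $\Gamma_k\cap[-k,k]$ with radii $1/T_k$. For $d=1$, the set $\Omega_\infty$ has full measure in $\Omega$. For $d<1$, it has infinite $\mathcal H^d$-measure.

**Step 2: one mask for all of $\Omega_k$.** Write $\omega\in\Omega_k$ as $\nu_k+\mu+\omega'$, where $\mu\in(2\pi/P_k)\mathbb Z$, $|\mu|\le10$ and $|\omega'|\le1/T_k$. For $l\le n$,
$$\rho(t)e^{jl\omega t}=e^{jl\nu_kt}\cdot e^{jl\mu t}\cdot\rho(t)e^{jl\omega't}.$$
The first factor does not depend on $\omega$. The second is $P_k$-periodic with Lipschitz constant at most $10n$. It ranges over a $C\sqrt{P_k}$-maskable family, by Proposition 3(e) with $N=P_k$. The third ranges over a $C\rho_k$-maskable family on $I_k$, by Proposition 3(d).

Since $\delta_k\rho_k\sqrt{P_k}\le\sqrt2$, parts (a) and (b) give a real system $(\psi_{k,i})_i$ with $\sum_i|\psi_{k,i}|\le1$ such that
$$\delta_kv=\sum_ic_i(\omega)\psi_{k,i}\ \text{ on }I_k,\qquad\sum_ic_i(\omega)^2\le C,\qquad\text{for all }\omega\in\Omega_k.\tag{9}$$

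**Step 3: a random plant and perturbation.** Take independent standard variables $\kappa_k$ and $X_{k,i}$. In the test plant put
$$g=2+\delta_k\kappa_k,\qquad\tilde f=\sigma\sum_iX_{k,i}\psi_{k,i}\qquad\text{on }I_k,$$
and put $g=2$, $\tilde f=0$ before $t_1$. These signals do not depend on $\omega$, and $|f|\le\sigma$.

Fix $\omega\in\Omega_k$. By (9),
$$gv+\tilde f=2v+\sigma\sum_i\big(X_{k,i}+\kappa_kc_i(\omega)/\sigma\big)\psi_{k,i}\qquad\text{on }I_k .$$
The earlier windows involve only variables independent of $\kappa_k$ and $(X_{k,i})_i$. Proposition 4, applied to $\hat\kappa=(\hat g(t_{k+1})-2)/\delta_k$, gives
$$\mathbb P\big(|\hat g(t_{k+1})-g(t_k)|<\eta\delta_k\big)\le C_\sigma\eta,$$
with $C_\sigma$ independent of $k$ and $\eta$.

For $\omega\in\Omega_\infty$ this bound holds for infinitely many $k$. If (4) holds, the displayed event occurs for all large $k$. By Fatou's lemma, (4) has probability at most $C_\sigma\eta$. Since $\eta$ is arbitrary, this probability is zero.

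**Step 4: a fixed realization.** If $d=1$, put $\Omega'=\Omega_\infty$. If $d<1$, use the fact that a Borel set of infinite $\mathcal H^d$-measure contains a compact set of finite positive measure [20, Theorem 4.10], and let $\Omega'\subset\Omega_\infty$ be such a set.

The output is jointly measurable in $\omega$ and the random variables, so the event (4) is too. By Fubini's theorem, for almost every realization of $(g,f)$, the goal fails at $\mathcal H^d$-almost every point of $\Omega'$. Any such realization proves the theorem. ∎

For $T_k=O(t_k)$, Theorems 1 and 2 give an equivalence. **Some estimator has an $\mathcal H^d$-null exceptional set for every plant satisfying Assumption 2 and every bounded perturbation if and only if $S(d)<\infty$. In that case the law (7) has this property.**

### D. Constant parameters

If the parameters never jump, an estimator may pool all past data. A lower bound must then mask the input at all times. Put $\tilde\theta=\hat\theta-\theta$ and $E(t)=1+\int_0^t\rho^2$.

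**Theorem 3.** *Let $u=v$, and consider constant stable coprime plants.*

- **S1)** *Let $\rho\notin L_2$, and choose the windows so that $E_k=2^k$. For every bounded $f$ and almost every $\omega$, the law (7) gives $\tilde\theta(t)=o\big(E(t)^{-1/2}\ln E(t)\big)$ for all such plants.*
- **S2)** *For every estimator and every $\sigma>0$, there are such a plant and a perturbation with $|f|\le\sigma$ for which $\tilde\theta(t)=o\big(E(t)^{-1/2}\big)$ fails at almost every $\omega$.*
- **S3)** *Let $\rho=(1+t)^{-\alpha}$ and $\alpha,\gamma\ge0$. Call $\omega$ exceptional if $\tilde\theta(t)=o(t^{-\gamma})$ fails. For every estimator, the supremum over plants and bounded perturbations of the Hausdorff dimension of the exceptional set is at least $\min\{1,2(\alpha+\gamma)\}$. The law (7) with $t_k=2^k$ attains this value.*

*In particular, exact identification at almost every $\omega$ under every bounded perturbation is possible if and only if $\rho\notin L_2$.*

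*Proof.* **S1.** Apply Theorem 1 with $d=1$ and $\delta_k=k2^{-k/2-1}$. For $t\in I_{k+1}$ we have $\hat\theta(t)=\hat\theta(t_{k+1})$ and $E(t)\asymp2^k$.

**S2.** By Proposition 3(d) and (b), the family $\{v:\omega\in\Omega\}$ is $C\rho(m)$-maskable on each interval $[m,m+1)$, $m=0,1,\dots$. Let $(\psi_i)$ be the union of these real systems, each extended by zero. By part (c), it masks the family on $[0,m)$ with constant $C\sqrt{E(m)}$.

In the test plant take $g=2+\kappa$ and $\tilde f=\sigma\sum_iX_i\psi_i$, with independent standard variables. Proposition 4 gives
$$\mathbb P\big(|\hat g(m)-g|<\eta E(m)^{-1/2}\big)\le C_\sigma\eta$$
for all $\omega$, $m$ and $\eta$. Fatou's lemma and Fubini's theorem finish the proof as in Theorem 2. If $\rho\in L_2$, then $E$ is bounded, so convergence itself fails.

**S3.** With $t_k=2^k$ and $\delta_k=2^{-\gamma k}$, the terms of $S(d)$ have order $2^{k(2\alpha+2\gamma-d)}$. Theorem 1 gives the upper bound.

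For the lower bound, fix $0<d<\min\{1,2(\alpha+\gamma)\}$. Take a large integer $M$, put $N=\lceil M^d\rceil$, and define
$$\mathcal C=\Big\{1+2\pi\sum_{i\ge1}p_iM^{-i}:\ p_i\in\{0,\dots,N-1\}\Big\}.$$
For large $M$ we have $2\pi(N-1)\le M-1$, so $\mathcal C\subset\Omega$. For $\omega\in\mathcal C$ and $l\le n$,
$$\rho(t)e^{jl\omega t}=e^{jlt}\cdot\prod_{i=1}^me^{2\pi jlp_it/M^i}\cdot\rho(t)e^{jl\omega't},\qquad|\omega'|\le M^{-m}.$$
The $i$-th factor of the product is $M^i$-periodic with Lipschitz constant at most $2\pi nN/M^i$. It ranges over a $C_1\sqrt N$-maskable family, where $C_1=2\pi nC_0$ does not depend on $M$. On $J_m=[M^{m-1},M^m)$, the last factor ranges over a $C_MM^{-\alpha m}$-maskable family.

Hence $\{v:\omega\in\mathcal C\}$ is $C_M(C_1\sqrt NM^{-\alpha})^m$-maskable on $J_m$. Since $d/2<\alpha+\gamma$, we can take $M$ so large that $C_1\sqrt NM^{-\alpha}\le M^\gamma/2$. Add a system for $[0,1)$. The union of all these systems then masks the family on $[0,M^m)$ with constant $C_MM^{\gamma m}$, for every $m$.

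Choose $g$ and $\tilde f$ as in S2. For all $\omega\in\mathcal C$, $m$ and $\eta$,
$$\mathbb P\big(|\hat g(M^m)-g|<\eta M^{-\gamma m}\big)\le C_{M,\sigma}\eta .$$
Thus each $\omega\in\mathcal C$ is exceptional with probability one. Equip $\mathcal C$ with the measure that makes the digits $p_i$ independent and uniform. By Fubini's theorem, some realization has an exceptional set of full measure. An interval of length $L\le1$ has measure at most $C_ML^d$, so this set has dimension at least $d$. ∎

### E. Extension to indirect adaptive control

Let $\theta$ be constant, with $R$ and $Z$ coprime but not necessarily Hurwitz. By the definition of the filters,
$$\dot\varphi_1=-\theta^\top\varphi-w,\qquad\dot\varphi_{n+1}=u-a_\Lambda^\top(\varphi_{n+1},\dots,\varphi_{2n})^\top,$$
and $\dot\varphi_i=\varphi_{i-1}$ for the other indices. We write this as
$$\dot\varphi=A(\theta)\varphi+Bu-e_1w,\qquad B=e_{n+1}.\tag{10}$$
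The matrix $A(\theta)$ is block triangular with characteristic polynomial $R\Lambda$. Solving (10) for the response to $u$ gives
$$\operatorname{adj}\{sI-A(\theta)\}B=\big[-Z\lambda^\top\quad R\lambda^\top\big]^\top.\tag{11}$$
The $2n$ polynomials in (11) are linearly independent. Indeed, if $p_1Z=p_2R$ with $\deg p_1,\deg p_2<n$, then coprimeness forces $R$ to divide $p_1$, so $p_1=p_2=0$. Hence $(A(\theta),B)$ is controllable.

Let $\mathcal G:\mathbb R^{2n}\to\mathbb R^{2n}$ be a design rule that is continuous at $\theta$ and makes $A(\theta)+B\mathcal G(\theta)^\top$ Hurwitz. One rule that works for every coprime plant is to place the poles at fixed stable locations when the estimate is coprime, and to return zero otherwise. For a bounded reference $r$, the adaptive and ideal controls are
$$u=\mathcal G(\hat\theta)^\top\varphi+r+v,\qquad u^*=\mathcal G(\theta)^\top\varphi^*+r.\tag{12}$$
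Stars denote signals of the ideal loop, which is driven by the same $f$ and $r$.

**Theorem 4.** *Let the plant and $\mathcal G$ be as above, and let $f$ and $r$ be bounded. Suppose that $\rho(t)\to0$, $\delta_k\to0$ and $S(d)<\infty$ for some $d\in(0,1]$. Use (7) with $\varepsilon_k=\delta_k$. Then, for every $\omega$ outside the $\mathcal H^d$-null set $\mathcal N_f\cup\mathcal N_r$ and all initial plant states and estimates, the goal (4) is achieved, the signals $x,\varphi,u,y$ are bounded, and*
$$u(t)-u^*(t)\to0,\qquad y(t)-y^*(t)\to0 .$$

*Proof.* The loop is linear on each window, so the solution exists for all time. By (3), $\xi$ is bounded whatever the control does. Proposition 1 shows that $\langle w\rangle_l$, $\langle r\rangle_l$ and $W_k$ are $o(\delta_kE_k)$. By (8), the error after an accepted window is at most $\|W_k\|/(\delta_kE_k)$, which tends to zero.

Suppose that only finitely many windows are accepted. Then the gain $\mathcal G(\hat\theta)$ is eventually constant, and (6) gives $\liminf_k\sigma_{\min}(\Phi_k)/E_k>0$. Since $\varepsilon_k\to0$, all late windows are accepted, which is a contradiction.

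So infinitely many windows are accepted, and $\hat\theta(t)\to\theta$. The gains converge to $\mathcal G(\theta)$ and are therefore bounded. Applying (6) and (8) once more gives (4).

The closed-loop matrix in (10) converges to a Hurwitz matrix, and the forcing is bounded. Hence $\varphi$ and $u$ are bounded. So are
$$y=\theta^\top\varphi+w-a_\Lambda^\top(\varphi_1,\dots,\varphi_n)^\top\tag{13}$$
and $x=\xi+H_y(a_\Lambda-a)+H_ub$.

Finally, $w-w^*\to0$ by (3). The difference $\varphi-\varphi^*$ obeys the ideal stable dynamics with forcing
$$B\big[(\mathcal G(\hat\theta)-\mathcal G(\theta))^\top\varphi+v\big]-e_1(w-w^*)\to0 .$$
Thus $\varphi-\varphi^*\to0$, and the claim follows from (12) and (13). ∎

**Remark 2.** The windows and accuracies used for S1 satisfy the hypotheses of Theorem 4 with $d=1$ whenever $\rho\to0$ and $\rho\notin L_2$. No rate of divergence of the probing energy is needed.

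## V. Examples

Let
$$\rho=(1+t)^{-\alpha},\qquad t_1=1,\qquad T_k=t_k^\beta,\qquad\delta_k=t_k^{-\gamma},$$
with $\alpha,\gamma\ge0$ and $0<\beta\le1$. The exponents describe the decay of the excitation, the recovery time after a jump, and the accuracy. Since $E_k\asymp t_k^{\beta-2\alpha}$, the series $S(d)$ converges exactly when $\int_1^\infty t^{2\alpha+2\gamma-\beta(1+d)}dt$ does.

By Theorems 1 and 2, the smallest worst-case dimension of the exceptional set that any estimator can have is
$$d^*=\min\Big\{1,\ \frac{1-\beta+2\alpha+2\gamma}{\beta}\Big\}.$$
The goal can be guaranteed at almost every frequency if and only if
$$\alpha+\gamma<\beta-\tfrac12 .$$

Three cases illustrate the results.

1. The averaging filter of [1] has memory proportional to $t$, which corresponds to $\beta=1$. With this memory and $\alpha=\gamma=0$, the law (7) is exact outside a set of dimension zero, for each bounded perturbation.
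2. With $\rho=\delta_k=1$, recovery time $\sqrt t\,\ln t$ is attainable at almost every frequency, since $\sum_k1/T_k$ converges. Recovery time $\sqrt t$ is not attainable by any estimator.
3. The amplitude $\rho=((1+t)\ln(e+t))^{-1/2}$ delivers energy of order $\ln\ln t$. At almost every frequency, this suffices for constant parameters and for Theorem 4. It does not suffice to track jumps with any windows satisfying $T_k=O(t_k)$.

## VI. Conclusion and Further Research

For the harmonic inputs (2), a generic choice of one frequency replaces the independence assumption on the perturbation. For stable plants in open loop and $T_k=O(t_k)$, the series (5) decides which combinations of excitation, accuracy and alertness are possible, and an IV based DREM law attains all of them. The same law recovers the ideal adaptive loop for constant coprime plants of known order.

The guarantees are asymptotic and give no uniform bound on transients. They concern perturbations that do not depend on $\omega$, so unmodelled dynamics are not covered. The lower bounds concern the open-loop input (2). It remains open to find the corresponding series for several independently chosen frequencies, and for inputs that adapt to the measured output.

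## Appendix

We first record estimates on a window with $E_k\ge1$. Assumption 1 and the Cauchy–Schwarz inequality give
$$\int_{I_k}|\dot\rho|\le C_\rho\sqrt{E_k},\qquad\int_{I_k}|\bar\rho-\rho|\le2\tau+\tau\int_{I_k}|\dot\rho|\le C\sqrt{E_k}.\tag{A1}$$
For absolutely continuous $h$, integration by parts on each period gives
$$\langle\dot h\rangle_l=jl\omega\langle h\rangle_l+D[h],\qquad D[h]=\sum_i\rho(i\tau)\big[h((i+1)\tau)-h(i\tau)\big],\tag{A2}$$
where the sum runs over the periods inside $I_k$. The term $D[h]$ does not depend on $l$. Summation by parts and (A1) give $\|D[h]\|\le C\sqrt{E_k}\,\sup_{I_k}\|h\|$.

### Proof of Proposition 1

The convergence of $S(d)$ implies $\delta_k^2E_k\to\infty$, so $\sqrt{E_k}=o(\delta_kE_k)$. We may assume $|h|\le1$. Define
$$F_k(\nu)=\int_{I_k}\rho(t)h(t)e^{-j\nu(t-t_k)}dt .$$
Plancherel's theorem gives $\int_{\mathbb R}|F_k|^2\le2\pi E_k$ and $\int_{\mathbb R}|F_k'|^2\le2\pi T_k^2E_k$.

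Partition $\mathbb R$ into intervals $J$ of length $1/T_k$. On each of them,
$$\sup_J|F_k|^2\le T_k\int_J|F_k|^2+2\int_J|F_k||F_k'|\le2T_k\int_J|F_k|^2+T_k^{-1}\int_J|F_k'|^2 .$$
Therefore $\sum_J\sup_J|F_k|^2\le6\pi T_kE_k$. For $\eta>0$, the set $\{|F_k|>\eta\delta_kE_k\}$ is thus covered by at most $6\pi T_k/(\eta^2\delta_k^2E_k)$ of these intervals.

Over all $k$, the $d$-th powers of the lengths of the covering intervals sum to at most $6\pi\eta^{-2}S(d)<\infty$. Hence the points covered infinitely often form an $\mathcal H^d$-null set. Taking $\eta=1,\frac12,\frac13,\dots$ shows that $F_k(\nu)=o(\delta_kE_k)$ outside an $\mathcal H^d$-null set.

Let $\mathcal N_h$ consist of those $\omega\in\Omega$ for which some $l\omega$, $l\le2n$, belongs to that set. It is also null. By (A1), $|\langle h\rangle_l|\le|F_k(l\omega)|+C\sqrt{E_k}$, which proves the first claim.

On a jump-free window, (3) and (A2) give
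$$(jl\omega I-A_\Lambda)\langle\xi\rangle_l=b\langle f\rangle_l-D[\xi].$$
The right side is $o(\delta_kE_k)$ for $\omega\notin\mathcal N_f$, and $A_\Lambda$ is Hurwitz. This proves the second claim. ∎

### Proof of Proposition 2

For $|\nu|\ge1$, integration by parts and (A1) give $|\int_{I_k}\rho^2e^{j\nu t}dt|\le C\sqrt{E_k}$. Using (A1) again,
$$\langle v\rangle_l=\tfrac12E_k\mathbf 1_{l\le n}+O(\sqrt{E_k}).$$
Put $A_G=A(\theta)+BG^\top$, and let $\epsilon$ denote the expression in parentheses in (6). Equation (10) holds on $I_k$, so (A2) gives
$$(jl\omega I-A_G)\langle\varphi\rangle_l=\tfrac12E_k\mathbf 1_{l\le n}B-D[\varphi]+O(\epsilon).\tag{A3}$$

The vector $G$ enters only row $n+1$ of $A_G$. The determinant and the adjugate of $sI-A_G$ are therefore affine in $G$. Moreover, $\operatorname{adj}\{sI-A_G\}B$ consists of the cofactors of that row, so it does not depend on $G$ and is given by (11).

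Take a unit vector $p\in\mathbb R^{2n}$, and define
$$q_1(s)=p^\top\operatorname{adj}\{sI-A_G\}B,\qquad q_2(s)=p^\top\operatorname{adj}\{sI-A_G\}D[\varphi].$$
These are real polynomials of degree at most $2n-1$. Multiply (A3) by $p^\top\operatorname{adj}\{jl\omega I-A_G\}$ and use $|p^\top\langle\varphi\rangle_l|\le\|\Phi_kp\|$. For $1\le l\le2n$ this gives
$$\big|\tfrac12E_k\mathbf 1_{l\le n}\,q_1(jl\omega)-q_2(jl\omega)\big|\le CV,\qquad V:=(1+\|G\|)(\|\Phi_kp\|+\epsilon).$$

For $n<l\le2n$, this bounds $q_2$ at the $2n$ distinct points $\pm jl\omega$. Lagrange interpolation then gives $|q_2(jl\omega)|\le CV$ for $l\le n$ as well. Consequently,
$$E_k\max_{l\le n}|q_1(jl\omega)|\le CV .$$

The polynomials in (11) are linearly independent, so $q_1\ne0$. It cannot vanish at all the $2n$ points $\pm jl\omega$, $l\le n$. By compactness in $(p,\theta,\omega)$, the maximum above is at least a positive constant. Hence $V\ge cE_k$, and minimizing over $p$ gives (6). ∎

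### Proof of Proposition 3

All series in Definition 1 converge absolutely at each point, because their coefficients are bounded.

For (a), use the system $(\psi_i\psi'_m)$ with coefficients $c_ic'_m$. A single function serves as its own system.

For (b), take the real and imaginary parts of the members of all $n$ systems, divide them by $2n$, and use $\operatorname{Re}(c\psi)=\operatorname{Re}c\operatorname{Re}\psi-\operatorname{Im}c\operatorname{Im}\psi$.

For (c), extend each system by zero and take the union.

For (d), rescale the interval to $[0,1)$. For $m\ge0$ and $0\le i<2^m$, let $\chi_{m,i}$ be the Haar function with values $\pm1$ on the two halves of $[i2^{-m},(i+1)2^{-m})$. The Haar expansion of the continuous function $h$ converges at every point:
$$h=\bar h+\sum_{m,i}h_{m,i}\chi_{m,i},\qquad|\bar h|\le U,\qquad|h_{m,i}|\le U2^{-m}.$$
Put $C_2=1+\sum_{m\ge0}2^{-m/4}$. Use the constant $1/C_2$ and the functions $2^{-m/4}\chi_{m,i}/C_2$ as the system. Their moduli sum to one at each point. The squared coefficients of $h$ sum to at most
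$$C_2^2U^2\Big(1+\sum_{m\ge0}2^m\,2^{m/2}\,2^{-2m}\Big)=:C_0^2U^2,$$
and the series converges.

For (e), split $[0,P)$ into $N$ equal intervals, apply (d) and (c), and extend the system periodically. ∎

### Proof of Proposition 4

The square root of the standard density is $q(x)=\cos(\pi x/2)\mathbf 1_{|x|\le1}$. It is absolutely continuous with $\|q'\|_{L_2}=\pi/2$. Hence $\|q-q(\cdot-h)\|_{L_2}\le\pi|h|/2$ for every real $h$.

The squared $L_2$ distance between square roots of densities is subadditive over product measures. This distance also dominates the total variation distance $\sup_A|\mathbb P(A)-\mathbb P'(A)|$. Therefore, translating $(\kappa,X_1,X_2,\dots)$ by $2\eta(1,-c_1,-c_2,\dots)$ changes the probability of any cylinder event by at most $\pi\eta\sqrt{1+K^2}$. By approximation, the same holds for every Borel event.

Condition on the additional independent variables, and put $\tilde\kappa=\kappa-\hat\kappa$. The translation preserves every $X_i+\kappa c_i$, so it changes $\tilde\kappa$ into $\tilde\kappa+2\eta$. Thus
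$$\mathbb P(-\eta\le\tilde\kappa<\eta)=\mathbb P(\tilde\kappa<\eta)-\mathbb P(\tilde\kappa+2\eta<\eta)\le\pi\eta\sqrt{1+K^2}.\qquad∎$$
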